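# A Sharp Precision Threshold for Privacy in Distributed Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure protocols for distributed Gaussian process regression (GPR) protect the local datasets only up to what the aggregated prediction implies. We determine how much it implies. Consider a product of experts with the squared-exponential kernel, trained on $N$ random fixed-point records in a fixed dimension $n$, whose predictions are accurate to $b$ bits. We show that privacy undergoes a transition at $b=N^{1/(n+1)+o(1)}$. Below this threshold, a fully distributed protocol answers unlimited queries and leaks vanishing information per record. Above it, every protocol fails: a polynomial-time attacker who sees only predictions recovers every input, every label, and the partition of the records among the agents. Near the threshold, it needs fewer queries than there are records. The threshold is established for $N^{o(1)}$ agents and, for almost every length-scale, for local datasets of bounded size. For every other partition, its exponent lies between $1/(n+1)$ and $2/n$.

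## I. Introduction

In distributed Gaussian process regression (GPR), each agent fits a model to its own data and the network combines the local predictions [2]. Since the data may be confidential, several protocols compute GPR predictions under cryptographic protection [1], [3], [4].

Jang, Teranishi, Suh, and Tanaka [1] gave such a protocol that needs no server. Its guarantee is that a coalition learns nothing beyond what the aggregated value implies. The authors also argue that, in contrast to differential privacy, the numerical error can be reduced at will with no loss of privacy.

The worth of such a guarantee depends on a question that it leaves open: *what does the aggregated value imply?* A product of experts is a sum of nonlinear functions of many datasets, so one might hope that it conceals them. We show that this depends on the number of accurate bits in the output, which the quantizer of [1] controls. Our contributions are as follows.

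- We give a fully distributed protocol that provides $b$-bit predictions on all of $\mathbb R^n$. Its total leakage is $\tilde O(b^{n+1})$ bits, for any number of queries and any partition of the $N$ records (Theorem 1).
- We prove a matching converse. With polylogarithmically many agents, or with small local datasets, $\tilde O(N^{1/(n+1)})$ bits of accuracy let an outsider reconstruct all local datasets exactly, in polynomial time, from $\tilde O(N^{n/(n+1)})$ queries. For arbitrary partitions, $\tilde O(N^{2/n})$ bits suffice (Theorem 3). The attack uses only the outputs, so no cryptographic method prevents it.
- We develop two tools for the converse. One separates the experts from their aggregate at finite precision (Lemma 2). The other recovers a measure with $N$ atoms and discrete weights from far fewer than $N$ moments (Theorem 2).

### A. Related work

The closest reconstruction result is that of Barzilai et al. [5]. For a single kernel model, they show that more than $N(n+2)$ exact queries force every global minimizer of a nonconvex loss to contain the training inputs. More than $N(n+1)$ queries suffice for analytic kernels. Their theorem allows real-valued data and many kernels, but bounds neither precision nor running time. Attacks on a single GP or Bayesian posterior are also studied in [6], [7]. We use the discreteness of stored data to obtain a polynomial-time attack with an optimal precision exponent. The attack must also undo the aggregation, since a product of experts is not a kernel expansion over the training inputs.

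The principle that overly accurate answers permit reconstruction is due to Dinur and Nissim [8]. Mutual information was used to assess secure aggregation in [9], and the differential privacy of GP posterior samples is analyzed in [10].

Several ingredients come from elsewhere. Our masking scheme is that of Gupta, Katz, and Chopra [11]. The rate $b^{n+1}$ is the classical metric entropy of analytic functions [12], and our task is to control the complex zeros of the posterior variance so that it applies. Polynomials that peak at an extreme point were used to prove uniqueness in deck reconstruction problems [13]–[15], where the same exponent appears. We combine that idea with Prony's annihilating polynomials (see [16]) to obtain an algorithm.

### B. Notations

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and infinity norms on $\mathbb C^n$, and $z\cdot z':=\sum_j z_jz'_j$. The symbol $\|\cdot\|_1$ denotes the total variation of a signed measure, or the sum of the absolute coefficients of a polynomial. We set $\Omega:=[0,1]^n$. The *$D$-nodes* of an axis-parallel cube are the $(D+1)^n$ points of its equispaced grid.

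Positive constants $c,C$ may change between occurrences. They depend only on fixed parameters, including $n$, and $N$ is always sufficiently large. The notation $\tilde O$ hides powers of $\log N$.

## II. Preliminaries and Problem Formulation

### A. Distributed Gaussian process regression

There are $M$ agents and $N$ records $(x_a,y_a)$. Agent $i$ owns $\mathcal D_i=\{(x_a,y_a)\}_{a\in\mathcal I_i}$, where the index set $\mathcal I_i$ is deterministic and has size $N_i\ge1$. After normalizing the signal variance, the kernel is $k(x,x')=e^{-s|x-x'|^2}$ and the noise variance is $\sigma^2$, with $s,\sigma>0$ fixed.

Let $H_i:=[k(x_a,x_{a'})]_{a,a'\in\mathcal I_i}+\sigma^2I$. Denote the entries of $H_i^{-1}$ by $A_{aa'}$, and put $\alpha_a:=\sum_{a'\in\mathcal I_i}A_{aa'}y_{a'}$. The local posterior mean and variance are

$$\hat f_i(x)=\sum_{a\in\mathcal I_i}\alpha_ak(x,x_a),\qquad V_i(x)=1-\sum_{a,a'\in\mathcal I_i}A_{aa'}k(x,x_a)k(x,x_{a'}).\tag{1}$$

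The product of experts [2] computed in [1] is

$$\hat f=\frac TS,\qquad V=\frac1S,\qquad\text{where}\quad S:=\sum_{i=1}^M\frac1{V_i},\quad T:=\sum_{i=1}^M\frac{\hat f_i}{V_i}.\tag{2}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Write $k_x:=k(x,\cdot)$ and $\Sigma_i:=\sigma^2I+\sum_{a\in\mathcal I_i}k_{x_a}\otimes k_{x_a}$. The Woodbury identity gives

$$V_i(x)=\sigma^2\langle k_x,\Sigma_i^{-1}k_x\rangle\ \ge\ v_0:=\frac{\sigma^2}{N+\sigma^2},\qquad x\in\mathbb R^n.\tag{3}$$

### B. Problem formulation

Records are stored with $O(\log N)$ bits. Fix $\kappa\ge5$ and put

$$G:=\lceil N^\kappa\rceil,\qquad \Gamma:=\Omega\cap G^{-1}\mathbb Z^n,\qquad \mathcal Y:=[-G,G]\cap G^{-1}\mathbb Z.$$

The following assumption is in force throughout.

**Assumption 1.** The records are independent and take values in $\Gamma\times\mathcal Y$. For all $a$, $\xi\in\Gamma$, and $y\in\mathcal Y$,
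$$cG^{-n}\le\Pr(x_a=\xi)\le CG^{-n},\qquad \Pr(y_a=y\mid x_a)\le C/G.$$

This holds for the usual model $y=f(x)+\text{Gaussian noise}$ after rounding and clipping, if $f$ is bounded and the input densities are bounded above and below on $\Omega$. The agents need not share a distribution.

**Definition 1.** A protocol is *$b$-accurate* if, with probability $1-O(1/N)$, it answers every query $x\in\mathbb R^n$ with numbers within $2^{-b}$ of $\hat f(x)$ and $V(x)$. The errors may otherwise be arbitrary.

For example, the estimate in [1, Appendix B] shows that on a fixed network, the protocol of [1] is $b$-accurate with $O(b+\log N)$ iterations and words of $O(b+\log N)$ bits.

Our problem is to find the values of $b$ for which a $b$-accurate protocol can keep the records private. The parameters $N,M,G,s,\sigma$ are public. Running times count bit operations, with $s$ and $\sigma$ available to any requested number of digits.

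## III. Privacy Below the Threshold

### A. Analyticity of the aggregate

For a signed measure $\lambda$, let $\mathcal L\lambda(z):=\int e^{2sz\cdot\xi}\,d\lambda(\xi)$. Define $u(z):=e^{-sz\cdot z}$ and

$$\mu_i:=\sum_{a\in\mathcal I_i}\alpha_au(x_a)\delta_{x_a},\qquad \nu_i:=\sum_{a,a'\in\mathcal I_i}A_{aa'}u(x_a)u(x_{a'})\delta_{(x_a+x_{a'})/2}.\tag{4}$$

With $Q_i(z):=\mathcal L\mu_i(z)$ and $P_i(z):=\mathcal L\nu_i(2z)$, equation (1) becomes

$$\hat f_i=uQ_i,\qquad V_i=1-u^2P_i.\tag{5}$$

Put $B:=N^2G(1+\sigma^{-2})$ and $c_0:=2s\sqrt n$. Since $H_i\succeq\sigma^2I$, we have $\|\mu_i\|_1,\|\nu_i\|_1\le B$, and $|\hat f_i|\le B$ on $\mathbb R^n$.

If $x$ is real and $|z-x|\le|x|/10$, then $\operatorname{Re}(z\cdot z)\ge0.8|x|^2$. Hence, for a suitable $R_0=\lceil C\sqrt{\log N}\rceil$,

$$\chi(z):=|u(z)|Be^{c_0|z|}\le e^{-s|x|^2/2}\le\tfrac12\quad\text{if }\|x\|\ge R_0,\ |z-x|\le\tfrac{|x|}{10}.\tag{6}$$

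In this region $|uQ_i|\le\chi$ and $|u^2P_i|\le\chi^2$. Thus $S$ and $T$ are holomorphic there, and

$$|S-M|\le2M\chi,\qquad |T|\le2M\chi.\tag{7}$$

Near the data, (3) alone excludes zeros of $V_i$ only in a polynomially thin strip. The next lemma gives a much wider one.

**Lemma 1.** With probability $1-O(1/N)$, we have $|V_i(z)|\ge v_0/4$ for all $i$, all real $x$ with $\|x\|\le R_0$, and all complex $z$ with $\|z-x\|\le c\log^{-(n+2)}N$.

*Proof.* See Appendix B. ∎

### B. Protocol design

The *mesh of level $b$* consists of two families of cubes.

- The *inner cubes* tile $[-R_0,R_0]^n$ and have side $\Theta(\log^{-(n+2)}N)$.
- The *outer cubes* tile the shells $2^lR_0\le\|x\|\le2^{l+1}R_0$, $l\ge0$, up to a radius $R_1=\Theta(\sqrt b)$ with a large implied constant. Each shell has $O(1)$ cubes.

We take the sides small enough that, for each cube of side $\rho$, the concentric complex polydisc of radius $2^{n+2}\rho$ lies in the region of Lemma 1 or of (6). For $\log N\le b\le N^{O(1)}$, there are $O(\log^{n(n+3)}N)$ inner cubes and $O(\log N)$ outer cubes.

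The agents communicate over private links in a connected undirected graph. They aggregate only once, and answer all later queries locally.

**Protocol 1.** Let $D=\lceil Cb\rceil$, let $\mathcal X$ be the set of $D$-nodes of all cubes of level $b$, and let $q=2^{O(b)}$ be sufficiently large.

1. Agent $i$ rounds $2^{(n+1)D}\big(1/V_i(x),\hat f_i(x)/V_i(x)\big)_{x\in\mathcal X}$ to an integer vector $z_i$.
2. It sends each neighbor $j$ an independent uniform vector $r_{ij}\in\mathbb Z_q^{2|\mathcal X|}$, and sets $\tilde z_i:=z_i+\sum_j(r_{ji}-r_{ij})\bmod q$.
3. The agents add the $\tilde z_i$ along a spanning tree and distribute the result $\sum_iz_i$.
4. Given a query in some cube, an agent estimates $S$ and $T$ by interpolating the rescaled sums at that cube's nodes, and applies (2). Outside the mesh, it uses $S=M$ and $T=0$.

### C. Privacy analysis

The view of a semi-honest coalition $\mathcal C$ consists of its datasets, its randomness, and the messages it receives. The view determines the answers to all queries.

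**Theorem 1.** Let $\log N\le b\le N$. For any sizes $N_1,\dots,N_M$, Protocol 1 is $b$-accurate. If the graph remains connected after removing $\mathcal C$, then

$$\sum_{i\notin\mathcal C}\ \sum_{a\in\mathcal I_i}I\big((x_a,y_a);\mathsf{View}_{\mathcal C}\big)\le C\,b^{n+1}\log^{n(n+3)}N,$$

where $I$ denotes mutual information.

*Proof.* See Appendix B. ∎

Suppose that $\mathcal C$ owns at most half of the records and $b\le N^{1/(n+1)}/\log^{n+2}N$. Then the average leakage per honest record is $O(\log^{-2}N)$. By Pinsker's inequality, for all but a vanishing fraction of these records, the coalition has vanishing advantage in distinguishing the record from a fresh sample of the same distribution.

## IV. Reconstruction Above the Threshold

### A. Recovering a measure from few moments

The measures in (4) are supported on $\Gamma':=\Omega\cap(2G)^{-1}\mathbb Z^n$. For $\zeta\in\Gamma'$, let $\omega_\zeta:=\zeta/|\zeta|$, with any unit vector if $\zeta=0$. Define

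$$\begin{aligned}\mathrm{Ball}_\tau(\zeta)&:=\{\xi\in\Omega:|\xi-\zeta|^2<n\tau\},\\ \mathrm{Cap}_\tau(\zeta)&:=\{\xi\in\Omega:|\xi|\le|\zeta|,\ \omega_\zeta\cdot(\zeta-\xi)<\sqrt n\,\tau\}.\end{aligned}$$

**Theorem 2.** Let $\lambda$ be a signed measure on $\Gamma'$ with $\|\lambda\|_1\le N^{O(1)}$. Let $N^{-O(1)}\le\tau\le1/2$ and $L=\lceil C\tau^{-1/2}\log^2N\rceil$, with $C$ sufficiently large. Suppose that the moments of $\lambda$ of total degree at most $L$ are known within $L^{-L/2}$.

(i) If every $\mathrm{Ball}_\tau(\zeta)$ contains $O(\log N)$ atoms, then all weights $\lambda(\{\zeta\})$ can be computed within $e^{-\log^2N}$ in polynomial time.

(ii) Suppose instead that every $\mathrm{Cap}_\tau(\zeta)$ contains $O(\log N)$ atoms, and that each weight belongs to a given list of $N^{O(1)}$ numbers. Suppose that the entries are known within $L^{-L/2}$, and that unequal entries of a list differ by at least $N^{-O(1)}$. Then all weights can be identified in their lists in polynomial time.

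*Proof.* See Appendix C. ∎

A ball has volume $O(\tau^{n/2})$, whereas a cap has volume $O(\tau^{(n+1)/2})$. For $N$ random atoms, part (ii) therefore needs only $L=\tilde O(N^{1/(n+1)})$. The algorithm removes atoms from the outside in, and rounding to the lists prevents errors from growing.

### B. Separating the experts

The attack uses the single function $F:=(1+\hat f)/V=S+T$. By (5), in the region (6),

$$F=M+\sum_{j\ge1}u^jp_j,\qquad p_{2l}=\sum_iP_i^l,\qquad p_{2l+1}=\sum_iQ_iP_i^l.\tag{8}$$

The coefficients are power sums of the experts. Extracting them one at a time would lose a constant fraction of the precision at each step. The next lemma treats $u$ as an independent variable, and loses only a factor $O(K)$ for $K$ coefficients.

**Lemma 2.** There is a constant $C_1$ with the following property. Let $K\ge1$, $W\ge C_1(K+\log N)$, and $b_0\ge C_1K^2W$ be integers of size $N^{O(1)}$. There are $O(b_0^n\log N)$ fixed real points of norm $O(\sqrt{b_0})$ such that, given $F$ within $2^{-b_0}$ at these points, one can evaluate $p_1,\dots,p_K$ on $\Omega$ within $e^{-KW}$ in polynomial time.

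These points lie far from the data, and a protocol might refuse to answer there. With few agents, refusing does not help.

**Lemma 3.** The values required in Lemma 2 can be computed in polynomial time from values of $F$ within $2^{-b_1}$ at $O((Mb_0)^n)$ fixed points of $\Omega$, where $b_1=\lceil CMb_0\log N\rceil$.

*Proofs.* See Appendix D. ∎

### C. Attack design

The attacker is an ordinary user with no records and no access to the agents' messages. It proceeds in three steps.

1. It extracts the first coefficients of (8) by Lemmas 2 and 3.
2. If there are few agents, it solves the power-sum equations and obtains the moments of each $\mu_i$. Otherwise, it obtains the moments of $\mu:=\sum_i\mu_i$ and $\nu:=\sum_i\nu_i$.
3. It recovers these measures by Theorem 2. The atoms of $\mu$ are the inputs, and an atom of $\nu$ midway between two inputs shows that they have the same owner.

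**Theorem 3.** Consider any one of the following cases.

(a) The sizes $N_i$ are arbitrary, and $\beta=M^4N^{1/(n+1)}$.

(b) All $N_i$ are at most a constant $m$, $\sigma^2$ is rational, $s$ lies outside a set of Lebesgue measure zero, and $\beta=N^{1/(n+1)}$.

(c) The sizes $N_i$ are arbitrary, and $\beta=N^{2/n}$.

There is a randomized algorithm, running in time polynomial in $N$, with the following guarantee. Against any $b$-accurate protocol with $b\ge C\beta\log^5N$, it makes $O((\beta\log^5N)^n)$ nonadaptive queries and outputs exactly the unordered collection $\{\mathcal D_1,\dots,\mathcal D_M\}$ with probability $1-O(1/N)$. In case (a), all queries lie in $\Omega$.

*Proof.* See Appendix E. ∎

Since (2) is symmetric in the agents, it cannot reveal more than this collection. Theorems 1 and 3 together give the threshold.

**Corollary 1.** Suppose that $M=N^{o(1)}$ or that the conditions of case (b) hold. Fix $\eta>0$.

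- If $b\le N^{1/(n+1)-\eta}$, then some $b$-accurate fully distributed protocol has vanishing average leakage per honest record. This holds for every semi-honest coalition that owns at most half of the records and does not disconnect the graph.
- If $b\ge N^{1/(n+1)+\eta}$, then every $b$-accurate protocol allows all local datasets to be reconstructed in polynomial time with probability $1-O(1/N)$.

In case (b), or if $M=\log^{O(1)}N$, the factors $N^{\pm\eta}$ can be replaced by powers of $\log N$.

**Remark 1.** In the last two regimes, the attacker reads only $\tilde O(N)$ bits of output. This is optimal up to logarithms, because the data have entropy $\Theta(N\log N)$. Taking $M=1$ also gives an attack on ordinary centralized GPR.

**Remark 2.** Theorem 3 is consistent with simulation-based security, which regards the output as permitted leakage. It shows that such security protects nothing once predictions are sufficiently accurate and numerous. Conversely, Theorem 1 is an average-case guarantee. Unlike differential privacy, it does not cover an adversary who already knows almost all records.

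## V. Conclusion

Distributed GPR has a trade-off between accuracy and privacy that cryptography cannot remove. For few agents, and for small local datasets, we located it at $N^{1/(n+1)+o(1)}$ bits, with an efficient protocol on one side and an efficient attack on the other.

For intermediate partitions, such as $M=\sqrt N$, we have shown only that the exponent lies in $[1/(n+1),2/n]$. We also do not know whether the exceptional length-scales in case (b) are necessary. Our bounds are asymptotic in fixed dimension, and we make no claim about a particular benchmark or floating-point format.

## References

[1] Y. Jang, K. Teranishi, J. Suh, and T. Tanaka, "Privacy-preserving fully distributed Gaussian process regression," arXiv:2512.05473.

[2] M. P. Deisenroth and J. W. Ng, "Distributed Gaussian processes," *ICML*, 2015.

[3] J. Luo et al., "Practical privacy-preserving Gaussian process regression via secret sharing," *UAI*, 2023.

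[4] A. Nawaz et al., "Secure distributed sparse Gaussian process models using multi-key homomorphic encryption," *AAAI*, 2024.

[5] D. Barzilai, Y. Margalit, E. Gronich, G. Yehudai, M. Galun, and R. Basri, "Querying kernel methods suffices for reconstructing their training data," arXiv:2505.19019.

[6] K. Grosse, M. T. Smith, and M. Backes, "Killing four birds with one Gaussian process: the relation between different test-time attacks," arXiv:1806.02032.

[7] G. Wynne, "On reconstructing training data from Bayesian posteriors and trained models," arXiv:2507.18372.

[8] I. Dinur and K. Nissim, "Revealing information while preserving privacy," *PODS*, 2003.

[9] A. R. Elkordy et al., "How much privacy does federated learning with secure aggregation guarantee?" *PoPETs*, 2023.

[10] T. Maciazek, "Differential privacy of Gaussian process posterior sampling," arXiv:2606.17995.

[11] N. Gupta, J. Katz, and N. Chopra, "Information-theoretic privacy in distributed average consensus," arXiv:1809.01794.

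[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

[13] I. Krasikov and Y. Roditty, "On a reconstruction problem for sequences," *J. Combin. Theory Ser. A*, 1997.

[14] G. Kós, P. Ligeti, and P. Sziklai, "Reconstruction of matrices from submatrices," *Math. Comp.*, 2009.

[15] X. Zhang and W. Zhong, "Reconstruction of hypermatrices from subhypermatrices," arXiv:2401.03906.

[16] S. Kunis, T. Peter, T. Römer, and U. von der Ohe, "A multivariate generalization of Prony's method," arXiv:1506.00450.

[17] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, 1993.

## Appendix A: Technical Lemmas

All linear programs below have polynomial size and explicitly bounded variables. Their fitting constraints have slack at least $2^{-N^{O(1)}}$. Their coefficients can therefore be rounded to polynomially many bits.

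**Lemma 4.** Tensor interpolation at the $D$-nodes of a cube of side $\rho$ has Lebesgue constant at most $2^{nD}$. Let $g$ be holomorphic and bounded by $H$ on the concentric polydisc of radius $2^{n+2}\rho$. Then interpolating values within $\epsilon$ of $g$ gives error at most $2^{nD}\epsilon+H2^{-D}$ on the cube.

*Proof.* For $t\in[0,D]$ we have $\prod_{l\ne j}|t-l|\le D!$. The univariate constant is thus at most $\sum_j\binom Dj=2^D$. By Cauchy's estimate, the Taylor polynomial of total degree $D$ at the center has error at most $\frac12H2^{-(n+3)D}$ on the cube. Interpolation reproduces this polynomial. ∎

**Lemma 5.** Let $g$ be entire with $|g(z)|\le He^{\theta|z|^2}$, where $\theta\ge1$. Suppose that $|g|\le\epsilon$ at the $D$-nodes of a cube of side $\rho$ in $\Omega$. If $R\ge1$ and $D\ge C\theta R^2$, then
$$|g(z)|\le(CR/\rho)^D\epsilon+H(C\theta R^2/D)^{D/2}\qquad\text{for }\|z\|\le R.$$

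*Proof.* Let $x_0$ be the center and $r:=\sqrt{D/\theta}$. On the polydisc of radius $r$ about $x_0$, we have $|g|\le He^{CD}$. The Taylor polynomial $\pi$ of total degree $D$ thus has error at most $H(C\|z-x_0\|/r)^D$ when $\|z-x_0\|\le r/2$.

By Lemma 4, $|\pi|\le2^{nD}(\epsilon+H(C\rho/r)^D)$ on the cube. Expanding $\pi$ in tensor Chebyshev polynomials shows that it grows by a factor of at most $(CR/\rho)^D$ from the cube to $\|z\|\le R$. Adding the Taylor error gives the claim. ∎

**Lemma 6.** With probability $1-O(1/N)$, all of the following hold.

1. The midpoints $(x_a+x_{a'})/2$ are distinct over all unordered pairs, including $a=a'$.
2. $|\alpha_a|\ge\alpha_0:=1/(2G(N+\sigma^2))$ for all $a$.
3. For $\tau=N^{-2/(n+1)}$, every cap contains $O(\log N)$ inputs. If all $N_i\le m$, it also contains $O(\log N)$ atoms of $\nu$.
4. For $\tau=N^{-4/n}$, every ball contains $O(\log N)$ midpoints.
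5. $\max_\Omega|V_i-V_j|\ge N^{-C}$ for all $i\ne j$.

*Proof.* 1) A coincidence determines one input from the others. A union bound gives probability $O(N^4G^{-n})$.

2) The coefficient of $y_a$ in $\alpha_a$ is $A_{aa}\ge1/(N+\sigma^2)$. Given all other variables, at most one value of $y_a$ violates the bound. The total probability is $O(N/G)$.

3) A cap lies in a box with one side $O(\tau)$ and $n-1$ sides $O(\sqrt\tau)$. Since $\tau\ge1/G$, it contains $O(G^n/N)$ points of $\Gamma'$. A given input or midpoint has point masses $O(G^{-n})$, so it lies in the cap with probability $O(1/N)$.

By independence, at least $r$ inputs lie in the cap with probability at most $C^r/r!$. If all $N_i\le m$, the same bound applies to the number of agents with a midpoint in the cap. For $r=\lceil\log N\rceil$ this is $N^{-\omega(1)}$, and there are $N^{O(1)}$ caps.

4) Fix a ball. Join $a$ and $a'$, allowing loops, if their midpoint lies in it. Each edge has probability $O(N^{-2})$. Hence $r$ vertex-disjoint edges exist with probability at most $C^r/r!$, and we can again take a union bound.

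Except with probability $O(N^3\cdot N^{-4})$, no three inputs lie in a common Euclidean ball of radius $2\sqrt{n\tau}$. Every vertex of every such graph then has at most two neighbors. So each graph has at most $4r$ edges.

5) Fix all inputs except one of agent $i$. Let two values $\xi\ne\xi'$ of this input give $V_i,\Sigma_i$ and $V_i',\Sigma_i'$, and put $E:=\Sigma_i-\Sigma_i'$. By (3),
$$(V_i'-V_i)(\xi)-(V_i'-V_i)(\xi')=\sigma^2\operatorname{tr}(E\Sigma_i'^{-1}E\Sigma_i^{-1})\ge\frac{\sigma^2\operatorname{tr}E^2}{(N+\sigma^2)^2}.$$
Here $\operatorname{tr}E^2=2-2k(\xi,\xi')^2\ge cG^{-2}$. Thus at most one value of the input gives $\max_\Omega|V_i-V_j|<c(NG)^{-2}$. The total probability is $O(N^2G^{-n})$. ∎

For case (b), let $\mathcal A$ be the list consisting of $0$ and all numbers
$$\alpha_au(x_a),\qquad A_{aa}u(x_a)^2,\qquad 2A_{aa'}u(x_a)u(x_{a'})$$
arising from any dataset of at most $m$ records in $\Gamma\times\mathcal Y$. It has $N^{O(1)}$ entries and can be enumerated in polynomial time.

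**Lemma 7.** Let $\sigma^2$ be rational. For almost every $s>0$ and all large $N$, unequal entries of $\mathcal A$ differ by at least $N^{-C}$.

*Proof.* Restrict $s$ to a unit interval $\mathcal J\subset[0,\infty)$. By Cramer's rule, the difference of two entries is $E(s)$ divided by a product of two determinants. This product is bounded above and below by constants.

Unless it vanishes identically, $E(s)=\sum_{l=1}^Jc_le^{-r_ls}$ with $J=O(1)$. The $r_l$ are distinct elements of $[0,C]\cap G^{-2}\mathbb Z$. Since $\sigma^2$ is a fixed rational number, $|c_l|\ge c/G$.

Apply the operators $g\mapsto g(\cdot+1/J)-e^{-r_l/J}g$ for $l=2,\dots,J$, and evaluate at the left endpoint of $\mathcal J$. Only the first term survives, so $\max_{\mathcal J}|E|\ge cG^{-2J}$.

The Turán–Nazarov inequality [17] states that, for every $\mathcal S\subset\mathcal J$ of measure $|\mathcal S|>0$,
$$\max_{\mathcal J}|E|\le e^{\max_l|r_l|}\,(C/|\mathcal S|)^{J-1}\sup_{\mathcal S}|E|.$$
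Hence $\{s\in\mathcal J:|E(s)|\le\epsilon\}$ has measure at most $CG^2\epsilon^{1/J}$. Take $\epsilon=N^{-C'}$ with $C'$ large. The union of these sets over all pairs of entries then has measure at most $N^{-2}$, and the Borel–Cantelli lemma completes the proof. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Equip the complexification of $\mathcal H$ with the norm
$$\|g\|_{(i)}^2:=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{a\in\mathcal I_i}|g(x_a)|^2.$$
By (3), $|g(x)|\le\sqrt{V_i(x)}\,\|g\|_{(i)}$ for real $x$. Also, $V_i=\sum_lg_l^2$ for a real orthonormal basis $(g_l)$ of this norm, and the identity extends to $\mathbb C^n$. It suffices to prove

$$|g(z)-g(x)|\le\tfrac14\sqrt{V_i(x)}\qquad\text{whenever }\|g\|_{(i)}\le1.\tag{9}$$

Indeed, (9) bounds the $\ell^2$ distance between $(g_l(z))_l$ and $(g_l(x))_l$, and yields $|V_i(z)-V_i(x)|\le\frac9{16}V_i(x)$.

The functions $u(z)\prod_j(\sqrt{2s}\,z_j)^{\gamma_j}/\sqrt{\gamma_j!}$ form an orthonormal basis of $\mathcal H$. Let $g_d$ be the $\mathcal H$-projection of $g$ onto $\mathcal H_d:=\{up:\deg p\le d\}$, where $d=\lceil C\log N\rceil$. For $\|z\|\le R_0+1$,
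$$|g(z)-g_d(z)|\le|u(z)|\Big(\sum_{j>d}\frac{(2s|z|^2)^j}{j!}\Big)^{1/2}\le\frac1N.$$
In particular, $\|g_d\|_{(i)}\le2$.

Define $\mathsf D_j(up):=u\,\partial_jp$ on $\mathcal H_d$. Its operator norm for $\|\cdot\|_{\mathcal H}$ is at most $\sqrt{2sd}$. We claim that its norm for $\|\cdot\|_{(i)}$ is at most $\Lambda:=Cd^{n+2}$.

If $N_i\le d^{2n+2}$, the claim follows from $\|\cdot\|_{\mathcal H}\le\|\cdot\|_{(i)}\le Cd^{n+1}\|\cdot\|_{\mathcal H}$. Otherwise, divide $\Omega$ into cells of side $1/(4nd^2)$. By the Chernoff bound, every such agent has at least $cN_id^{-2n}$ inputs in every cell, except with probability $e^{-cd^2}$.

Markov's polynomial inequality gives $\max_\Omega|\partial_jp|\le2d^2\max_\Omega|p|$. Thus $|p|\ge\frac12\max_\Omega|p|$ on some cell. Since $c\le u\le1$ on $\Omega$,
$$\sum_{a\in\mathcal I_i}|(u\,\partial_jp)(x_a)|^2\le Cd^{2n+4}\sum_{a\in\mathcal I_i}|(up)(x_a)|^2,$$
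which proves the claim.

Finally, for $h=z-x$,
$$g_d(z)=\frac{u(z)}{u(x)}\,(e^{h\cdot\mathsf D}g_d)(x).$$
If $\|h\|\le c/\Lambda$ with $c$ small, then $e^{h\cdot\mathsf D}-I$ has norm at most $1/16$, and $u(z)/u(x)=1+o(1)$. So $|g_d(z)-g_d(x)|\le(\frac18+o(1))\sqrt{V_i(x)}$. As $1/N=o(\sqrt{v_0})$, this proves (9). ∎

*Proof of Theorem 1.* By (3), the entries of $\sum_iz_i$ have modulus at most $N^C2^{(n+1)D}$. A modulus $q=2^{O(b)}$ therefore prevents overflow.

By Lemma 1 and (7), $S$ and $T$ are holomorphic and bounded by $N^C$ on the polydisc of every cube. The rounding error at a node is at most $M2^{-(n+1)D}$, so Lemma 4 bounds the interpolation error by $N^C2^{-D}$. Outside the mesh, (6) and (7) bound the error by $2Me^{-sR_1^2/2}$. Since $S\ge1$ and $|T|\le N^C$ on $\mathbb R^n$, the protocol is $b$-accurate.

For privacy, condition on all data and on the masks on edges that meet $\mathcal C$. The remaining graph is connected, so its incidence map over $\mathbb Z_q$ is onto the zero-sum vectors. Thus $(\tilde z_i)_{i\notin\mathcal C}$ is uniform subject to its sum.

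It follows that the view can be generated from the coalition's data and $Z:=\sum_{i\notin\mathcal C}z_i\bmod q$. The coalition's data are independent of the honest data. Hence
$$I\big((\mathcal D_i)_{i\notin\mathcal C};\mathsf{View}_{\mathcal C}\big)\le2|\mathcal X|\log_2q\le Cb^{n+1}\log^{n(n+3)}N.$$
For independent records, the sum of the individual mutual informations is at most the joint one. ∎

## Appendix C: Proof of Theorem 2

We first estimate a single weight, allowing moment errors up to $L^{-L/4}$. Fix $\zeta\in\Gamma'$. Let $\psi$ be a polynomial of degree at most two with $\|\psi\|_1\le C$ and $\psi(\zeta)=0$. Assume that $0\le\psi\le1$ on the support of $\lambda$, and that at most $r=O(\log N)$ atoms satisfy $\psi<\tau$.

Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J=\lfloor L/4\rfloor$, and put
$$\varphi:=\mathsf T_J\Big(\frac{1+\tau-2\psi}{1-\tau}\Big)\Big/\ \mathsf T_J\Big(\frac{1+\tau}{1-\tau}\Big).$$
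Then $\varphi(\zeta)=1$ and $\|\varphi\|_1\le C^L$. Moreover, $|\varphi|\le2e^{-2J\sqrt\tau}$ where $\tau\le\psi\le1$.

Next put $t(\xi):=\sum_{j=1}^n(5G)^{-j}(\xi_j-\zeta_j)$. For $\xi\in\Gamma'\setminus\{\zeta\}$, we have $(5G)^{-n-1}\le|t(\xi)|\le1$.

Let $\lambda'$ be the restriction of $\varphi\lambda$ to $\{\psi<\tau\}$. For $0\le j\le2r$, the polynomial $\varphi t^j$ has degree at most $L$. The given moments thus yield numbers $m_j$ with
$$\Big|m_j-\int t^jd\lambda'\Big|\le\epsilon:=2\|\lambda\|_1e^{-2J\sqrt\tau}+C^LL^{-L/4},$$
where $\|\lambda\|_1$ may be replaced by its known upper bound.

Set $H:=(1+(5G)^{n+1})^r=e^{O(\log^2N)}$. By linear programming, find $\pi(t)=\sum_{l=0}^r\pi_lt^l$ such that
$$\pi_0=1,\qquad\|\pi\|_1\le H,\qquad\Big|\sum_l\pi_lm_{l+j}\Big|\le2H\epsilon\quad(1\le j\le r).$$
One solution is $\pi^*(t):=\prod_\xi(1-t/t(\xi))$, where $\xi$ ranges over the atoms of $\lambda'$ other than $\zeta$. Any solution satisfies $|\int t^j\pi(t)\,d\lambda'|\le3H\epsilon$ for $1\le j\le r$. Now
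$$\lambda(\{\zeta\})=\int\pi^*(t)\pi(t)\,d\lambda'=\int\pi(t)\,d\lambda'+\sum_{j\ge1}\pi^*_j\int t^j\pi(t)\,d\lambda'.$$
So $\sum_l\pi_lm_l$ is within $4H^2\epsilon$ of $\lambda(\{\zeta\})$. This is at most $e^{-\log^2N}$ when the constant in $L$ is large.

For (i), apply this estimate at each $\zeta$ with $\psi(\xi)=|\xi-\zeta|^2/n$.

For (ii), process $\Gamma'$ in order of nonincreasing Euclidean norm. On reaching $\zeta$, subtract the contributions of all previously identified weights from the moments. Using the list entries for these weights leaves errors of at most $(1+|\Gamma'|)L^{-L/2}\le L^{-L/4}$.

The remaining measure is supported in $\{\xi\in\Omega:|\xi|\le|\zeta|\}$. On this set, $\psi(\xi)=\omega_\zeta\cdot(\zeta-\xi)/\sqrt n$ lies in $[0,1]$, and $\psi<\tau$ defines the cap. The estimate above therefore applies. Its error is smaller than a quarter of the gap in the list, so it identifies $\lambda(\{\zeta\})$. Induction completes the proof. ∎

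## Appendix D: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The constants $c,C$ in this proof do not depend on $C_1$.

*Step 1: fitting a series.* Products of transforms are transforms of convolutions. Hence $p_j=\mathcal L\lambda_j$ for a measure $\lambda_j$ on $[0,j]^n\cap G^{-1}\mathbb Z^n$ with $\|\lambda_j\|_1\le B^{j+1}$.

As the fixed points, take the $\lfloor b_0/(n+1)\rfloor$-nodes of the outer cubes of level $b_0$. By linear programming, find measures $\tilde\lambda_j$ with the same support and norm constraints, vanishing for $j>2b_0$, such that $M+\sum_ju^j\mathcal L\tilde\lambda_j$ fits the given values within $3\cdot2^{-b_0}$. The truncated true series is feasible by (6). Define
$$\Psi(v,z):=\sum_{j\ge1}v^j\mathcal L(\lambda_j-\tilde\lambda_j)(z).$$
If $|v|Be^{c_0|z|}\le1/2$, then $|\Psi|\le4B^2|v|e^{c_0|z|}\le2B$. Using Lemma 4 on the outer cubes, and (6) beyond them, we get

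$$|\Psi(u(x),x)|\le e^{-cb_0}\qquad\text{for real }x\text{ with }\|x\|\ge R_0.\tag{10}$$

*Step 2: passing to complex points.* Fix a real unit vector $\omega$. Put $D:=2KW$, $Y:=4\pi(D+1)$, and
$$g(w):=\Psi\big(e^{-w},\sqrt{w/s}\,\omega\big),$$
with the principal square root. Consider the rectangle $W/2\le\operatorname{Re}w\le W/2+Y$, $0\le\operatorname{Im}w\le Y$. On it,
$$|\sqrt{w/s}|\le C\sqrt D\le CW/\sqrt{C_1}\le W/(8c_0)$$
for large $C_1$. Since $Be^{-W/4}\le1/2$, the function $g$ is holomorphic there and $|g|\le2B$. On the lower side, (10) gives $|g|\le e^{-cb_0}$.

The maximum principle for subharmonic functions yields
$$\log\frac{|g(w)|}{2B}\le-cb_0\,\sin\frac{\pi(\operatorname{Re}w-W/2)}Y\cdot\frac{\sinh(\pi(1-\operatorname{Im}w/Y))}{\sinh\pi}.$$
As $W/Y\ge c/K$, it follows that

$$|g(W+\mathrm iy)|\le2Be^{-cb_0/K}\qquad(0\le y\le Y/2).\tag{11}$$

*Step 3: decoupling $v$ from $z$.* Fix $v=e^{-W-\mathrm i\vartheta}$ with $0\le\vartheta<2\pi$. The function $h(t):=\Psi(v,t\omega)$ is holomorphic and bounded by $2B$ for $|t|\le W/(4c_0)$. For $0\le l\le D$, set
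$$w_l:=W+\mathrm i\vartheta+2\pi\mathrm il,\qquad t_l:=\sqrt{w_l/s}.$$
All these points satisfy $e^{-w_l}=v$. Thus $h(t_l)=g(w_l)$, which is bounded by (11).

We have $|t_l|\le C\sqrt D$ and
$$|t_l-t_{l'}|=\frac{2\pi|l-l'|}{s|t_l+t_{l'}|}\ge\frac{c|l-l'|}{\sqrt D}.$$
For $|t|\le\sqrt n$, the moduli of the Lagrange basis polynomials of these nodes therefore sum to at most $(CD)^D2^D/D!\le C^D$.

The degree-$D$ Taylor polynomial of $h$ at zero has error at most $B(C/\sqrt{C_1})^D$, both at the nodes and on $|t|\le\sqrt n$. Interpolating it gives
$$|h(t)|\le C^DB\Big(e^{-cb_0/K}+(C/\sqrt{C_1})^D\Big)\le e^{-D}\qquad(|t|\le\sqrt n).$$
The last inequality holds for large $C_1$, because $b_0/K\ge C_1D/2$ and $B\le e^D$.

This bound is uniform in $\omega$ and over the circle $|v|=e^{-W}$. Cauchy's estimate in $v$ now gives $|p_j-\mathcal L\tilde\lambda_j|\le e^{jW-D}\le e^{-KW}$ on $\Omega$ for $j\le K$. ∎

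*Proof of Lemma 3.* We use a linearized rational fit, as in Padé approximation. By (5), the functions $U:=\prod_iV_i$ and $Z:=FU$ are entire and bounded by $He^{\theta|z|^2}$, where $H=N^{CM}$ and $\theta=CM$. By Cauchy's estimate, their coefficients of $z^\gamma$ have modulus at most

$$H\prod_{j:\gamma_j>0}(2e\theta/\gamma_j)^{\gamma_j/2}.\tag{12}$$

Conversely, any series obeying (12) is bounded by $2^nHe^{4\theta|z|^2}$. This follows from $(8e\theta r^2/l)^{l/2}\le e^{4\theta r^2}$ and $\sum_{l\ge0}2^{-l}=2$.

Let $D=\lceil C'Mb_0\rceil$, and let $\tilde F$ denote the given values at the $D$-nodes of $\Omega$. By linear programming, find polynomials $\tilde Z,\tilde U$ of a sufficiently large degree $N^{O(1)}$ such that:

- their coefficients obey (12);
- $|\tilde Z-\tilde F\tilde U|\le2^{1-b_1}$ at these nodes;
- $\tilde U\ge v_0^M/2$ at the points required by Lemma 2.

Since $v_0^M\le U\le1$ on $\mathbb R^n$, Taylor truncations of $Z$ and $U$ are feasible.

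The entire function $E:=\tilde ZU-Z\tilde U$ is bounded by $N^{CM}e^{CM|z|^2}$. At the nodes it equals $U(\tilde Z-F\tilde U)$, so $|E|\le N^{CM}2^{-b_1}$ there. Apply Lemma 5 with $\rho=1$, $R=O(\sqrt{b_0})$, and $C'$ large. At each required point,
$$\Big|\frac{\tilde Z}{\tilde U}-F\Big|=\frac{|E|}{U\tilde U}\le N^{CM}\big((CR)^D2^{-b_1}+e^{-D}\big)\le2^{-b_0},$$
provided that the constant in $b_1$ is large. ∎

## Appendix E: Proof of Theorem 3

Assume that the answers are accurate and that the events of Lemma 6 hold. Set $\tau=N^{-2/(n+1)}$ in cases (a) and (b), and $\tau=N^{-4/n}$ in case (c). Set $K=2M$ in case (a), and $K=2$ otherwise. Choose successively, with large constants,
$$L=\lceil C\tau^{-1/2}\log^2N\rceil,\qquad W=\lceil C(K+L\log^2N)\rceil,\qquad b_0=\lceil C_1K^2W\rceil.$$

Since $V\ge v_0/M$ and $|\hat f|\le B$, each answer gives $F$ within $N^C2^{-b}$. In cases (b) and (c), we have $b_0=O(\beta\log^4N)$, and we query the points of Lemma 2. In case (a), we have $Mb_0\log N=O(\beta\log^5N)$, and we query the points of Lemma 3. The stated precision and number of queries thus suffice to evaluate $p_1,\dots,p_K$ on $\Omega$ within $e^{-KW}$.

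*From values to moments.* Let $\lambda$ be a measure on $\Gamma'$ with $\|\lambda\|_1\le B^2$. Suppose that $\mathcal L\lambda$ is known within $e^{-W}$ at the $6L$-nodes of a cube in $\Omega$ of side $\rho\ge e^{-O(\log^2N)}$.

By linear programming, find a measure $\tilde\lambda$ with the same constraints that fits these values within $2e^{-W}$. Lemma 5 with $\theta=R=1$ gives

$$\max_{\|z\|\le1}|\mathcal L(\lambda-\tilde\lambda)(z)|\le3(C/\rho)^{6L}e^{-W}+CB^2(C/L)^{3L}\le L^{-2L}.\tag{13}$$

By Cauchy's estimate at zero, the moments of degree at most $L$ differ by at most $C^LL!\,L^{-2L}\le L^{-L/2}$. This is the accuracy required by Theorem 2.

*Case (a).* We first find a cube on which the $P_i$ are separated. Fix $i\ne j$. By Lemma 6(5) and (5), there is $x_0\in\Omega$ with $|(P_i-P_j)(x_0)|\ge N^{-C}$. For a real unit vector $\omega$, the function $h(t):=(P_i-P_j)(x_0+t\omega)$ is bounded by $N^C$ on $|t|\le4\sqrt n$.

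By Jensen's formula, $h$ has $O(\log N)$ zeros $t_l$ in $|t|<2\sqrt n$. Divide $h$ by their Blaschke product for this disc. The quotient has no zeros and is bounded by $N^C$, so Harnack's inequality bounds its modulus below by $N^{-C}$ on $|t|\le\sqrt n$. Each Blaschke factor has modulus at least $c|t-t_l|$ there.

Thus $|h(t)|\ge\rho_0:=e^{-C\log^2N}$ whenever $|t|\le\sqrt n$ and $t$ is at distance at least $N^{-4}$ from the zeros. Integrate in polar coordinates about $x_0$ and sum over all pairs. We obtain $\min_{i\ne j}|P_i-P_j|\ge\rho_0$ on $\Omega$, outside a set of volume $O(N^{-2}\log N)$.

Tile $\Omega$ with cubes of side $\rho=1/\lceil\rho_0^{-2}\rceil$, and choose one uniformly at random. The $P_i$ are $N^C$-Lipschitz on $\Omega$. So with probability $1-O(1/N)$, they are pairwise $\rho$-separated throughout the chosen cube. By continuity, their order is constant on it. Relabel the agents in this order.

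At each $6L$-node of the cube, apply Newton's identities to $p_2,p_4,\dots,p_{2M}$. This gives the coefficients of $\prod_i(t-P_i)$, with errors amplified by at most $N^{CM}$. Compute the roots and order them. Then solve the Vandermonde system
$$\sum_iP_i^lQ_i=p_{2l+1},\qquad0\le l<M.$$
The roots are $\rho$-separated and bounded by $N^C$. By Rouché's theorem and the Lagrange formula, these two operations amplify errors by at most $(N/\rho)^{CM}$. Each $Q_i$ is therefore obtained within $e^{-2MW}(N/\rho)^{CM}\le e^{-W}$.

By (13), we now know the moments of each $\mu_i$. We also know $\hat f_i=uQ_i$ on $\Omega$ within $L^{-2L}$. The identity $\sigma^2\alpha_a=y_a-\hat f_i(x_a)$ and Lemma 6(1) show that the weight of $\mu_i$ at $\zeta$ belongs to
$$\{0\}\cup\{u(\zeta)(y-\hat f_i(\zeta))/\sigma^2:y\in\mathcal Y\}.$$
From the second set, discard the entries whose computed modulus is below $e^{-sn}\alpha_0/2$. By Lemma 6(2), no true weight is discarded. The remaining entries are $N^{-C}$-separated.

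Lemma 6(3) and Theorem 2(ii) now identify every weight of $\mu_i$. Its nonzero weights specify all inputs and labels of agent $i$.

*Cases (b) and (c).* We have $\mathcal L\mu(x)=p_1(x)$ and $\mathcal L\nu(x)=p_2(x/2)$. Applying (13) with $\rho=1$ gives the moments of $\mu$ and $\nu$.

In case (b), their weights belong to $\mathcal A$ by Lemma 6(1). We apply Theorem 2(ii), using Lemmas 6(3) and 7. In case (c), we apply Theorem 2(i), using Lemma 6(4). In both cases we learn all weights within $e^{-\log^2N}$. By Lemma 6(1) and (2), this determines the inputs exactly and each $\alpha_a$ within $Ce^{-\log^2N}$.

Join two inputs if the estimated weight of $\nu$ at their midpoint exceeds $N^{-4}$ in modulus. By Lemma 6(1), the true weight is zero when their owners differ, so such inputs are never joined.

Conversely, split $\mathcal I_i$ into two nonempty parts, and let $\Pi$ be the coordinate projection onto one of them. Then
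$$\Pi H_i-H_i\Pi=H_i(H_i^{-1}\Pi-\Pi H_i^{-1})H_i.$$
The left side has an entry of modulus at least $e^{-sn}$. The right side has spectral norm at most $(N+\sigma^2)^2N\max|A_{aa'}|$, where the maximum is over pairs across the split. Hence some such pair has $|A_{aa'}|\ge cN^{-3}$, and it is joined.

The connected components are therefore exactly the agents' input sets. For each component, form $H_i$, multiply it by the estimated vector $(\alpha_a)_{a\in\mathcal I_i}$, and round to $\mathcal Y$. The error before rounding is $O(Ne^{-\log^2N})<1/(2G)$, so all labels are recovered exactly. ∎
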